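# Locating Any Number of Transfer Points on a Line with a Trip Covering Criterion and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of $p$ stations on a straight line so as to cover origin-destination trips in the Euclidean plane, when vehicles accelerate, brake and dwell at every station and $p$ is part of the input. For all fixed rational vehicle parameters, we prove that deciding whether every trip can be covered is complete for the existential theory of the reals, $\exists\mathbb R$. Hence, unless $\mathrm{NP}=\exists\mathbb R$, there is no dominating set, even of exponential size, whose members can be written down and evaluated in polynomial time. The hardness holds already on corridors, where the demand is near the line, existing stations have bounded but sufficiently large spacing, and boundedly many new stations are allowed between consecutive ones. For corridors with a fixed positive dwell time we give a polynomial-time approximation scheme, which relaxes neither the acceptance levels nor the number of stations.

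**Keywords**: Location; Trip Covering; Acceleration; Existential Theory of the Reals; Approximation Scheme

## 1 Introduction

In [14], López-de-los-Mozos, Mesa and Schöbel considered travelers who choose between a direct trip in the plane and a trip that uses a faster network between two transfer points. Extending the work of Körner et al. [12] on trees and segments, they located two such points optimally on a general network by means of a finite dominating set. They closed by proposing three extensions: existing stations, acceleration and deceleration, and more than two new points. In this paper we take the three together, on a straight segment, and obtain two results.

- The exact problem is $\exists\mathbb R$-complete, that is, equivalent to deciding whether an arbitrary system of polynomial equations has a real solution. This holds for all fixed rational vehicle parameters, with or without existing stations (Theorem 11).
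- For a fixed positive dwell time, the corridor instances of Definition 2 admit a polynomial-time approximation scheme (Theorem 15), although they are still $\exists\mathbb R$-complete. If stops cost no time, as in [14], corridor instances admit no constant-factor approximation under the Exponential Time Hypothesis (Remark 16).

The trade-off between access time and the time lost at stops goes back to Vuchic and Newell [19]. Continuous problems of this kind are usually attacked through finite dominating sets [10], and several of them are NP-hard [8]. Acceleration was studied in planar location in [6]. Carrizosa, Harbering and Schöbel [4] brought it into stop location, and showed that a finite candidate set still exists when single demand points are to be covered. For trip covering, [15] treats one or two new points on a network, [13] treats one new stop on a tree together with the delay it causes, and [12] applies branch and bound to more than two points on a line. Hardness results for discrete stop selection with origin-destination demand appear in [5].

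NP-hardness leaves open a reduction to a discrete problem with polynomially many candidate sites and rational data. Our first result excludes this for trip covering with acceleration, unless $\mathrm{NP}=\exists\mathbb R$. We are not aware of an earlier $\exists\mathbb R$-hardness result for stop location; see [18] for a survey of the class.

From Miltzow and Schmiermann [17] we take the idea of working at a doubly exponentially small scale, where a curved constraint behaves like its second-order expansion. Their theorems require exact addition constraints, which our model does not supply. Instead we use the delay accumulated along the line as a single register, and show that it can be steered to a positive multiple of any quadratic form. The approximation scheme uses shifting [9] and a randomly shifted hierarchy [2], applied to accumulated delay instead of distance.

Section 2 states the problem and Section 3 collects the facts we need on polynomial systems. Section 4 deals with the exact problem and Section 5 with its approximation. Section 6 gives conclusions and open questions.

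## 2 The problem

Let $\mathcal N=[0,L]\times\{0\}$, whose points we identify with their abscissas. Let $V\subset\mathcal N$ be a finite, possibly empty, set of existing stations. There are $N$ trips $(A,B,d)$, each with end points $A,B\in\mathbb R^2$, a nonnegative weight, and an acceptance level $0\le d<\|A-B\|$. All data are rational. Movement in the plane, which we call walking, is Euclidean and has unit speed.

A vehicle has top speed $1/\alpha$, with $\alpha\in(0,1)$, and constant rates of acceleration and braking. The unit of length is the distance it needs to reach top speed and stop again. Including a dwell time $\delta\ge0$, the time for a *gap* of length $g$ between consecutive stations is (cf. [4])

$$\tau(g)=\begin{cases}\delta+2\alpha\sqrt g,&0<g\le1,\\ \delta+\alpha(1+g),&g\ge1.\end{cases}\tag{1}$$

The rationals $\alpha$ and $\delta$ are fixed throughout. Since $\tau-\delta$ is concave and tends to $0$ at $0$,

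$$\tau(g)\le\delta+\alpha+\alpha g,\qquad \tau(g)+\tau(g')\ge\tau(g+g')+\delta .\tag{2}$$

Given a finite set $S\subset\mathcal N\setminus V$ of new stations and $X\in V\cup S$, let $T(X)$ be the sum of $\tau$ over the gaps to the left of $X$.

**Definition 1.** The trip $(A,B,d)$ is *covered* by $S$ if there are $X,Y\in V\cup S$ with
$$\|A-X\|+|T(Y)-T(X)|+\|Y-B\|\le d .$$

Let $F(S)$ be the total weight of the covered trips. For an input integer $p$, the problem is

$$\max\ F(S)\quad\text{s.t.}\quad S\subset\mathcal N\setminus V,\ \ |S|\le p.\tag{3}$$

By (2), deleting a station never lengthens a ride between two other stations.

The intervals between consecutive existing stations are called *edges*. We write $E$ for their set and $l_e$ for the length of $e\in E$.

**Definition 2.** Fix positive integers $q$ and $G$. The *$(q,G)$-corridor problem* is problem (3) with at most $q$ new stations allowed in each edge, on the following instances: $0,L\in V$, and for some $R\ge1$ all trip end points lie within distance $R$ of $\mathcal N$ and

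$$\frac{R+2(q+1)(\alpha+\delta)}{1-\alpha}\le l_e\le G\qquad\text{for all }e\in E.\tag{4}$$

The lower bound in (4) ensures that nobody gains by walking along an entire edge.

## 3 Previous results on real polynomial systems

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP, and the inclusion is believed to be strict. The problem ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. We use the following published results.

**Lemma 3.**

1. *ETR-INV is $\exists\mathbb R$-complete* [1].
2. *A problem is in $\exists\mathbb R$ if its positive instances are exactly those with a real witness accepted by a polynomial-time real RAM algorithm* [7].
3. *Consider a polynomial of degree at most $4$ in $n\ge2$ variables, with integer coefficients of absolute value at most $H$, where $H\ge6n$. Its minimum on $[1/2,2]^n$ is zero or has absolute value at least $(16H4^n)^{-n8^n}$* [11, Theorem 1].
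4. *Given rational polynomials of fixed degree in a fixed number of variables, one can list in polynomial time all their realizable sign vectors, with an algebraic point realizing each* [3, Chapter 13].

We need a version of ETR-INV that tolerates small errors in both directions.

**Lemma 4.** *There is a finite list of rational quadratic forms with the following property. From an ETR-INV system one can compute in polynomial time an integer $\kappa$, written in unary, and forms $Q_1,\dots,Q_M$ in variables $y_0,\dots,y_n$, each a member of the list with its variables renamed, such that for $\gamma=2^{-2^\kappa}$:*

1. *if the system is solvable, some $a\in[0,1]^n$ has $Q_j(1,a)\le-\gamma$ for all $j$;*
2. *otherwise, every $a\in[0,1]^n$ has $Q_j(1,a)>\gamma$ for some $j$.*

*Proof.* Write the equations as $\pi_j=0$ and put $\beta_i=2^{-2^i}$. Lemma 3(3), applied to $\sum\pi_j^2$, gives a polynomially bounded $k$ such that an unsolvable system has $\max_j|\pi_j|\ge\beta_k$ throughout the box. Write each original variable as $1/2+3a/2$ with $a\in[0,1]$, and add variables $b_0,\dots,b_k\in[0,1]$. Let the forms be the homogenizations to degree two, by $y_0$, of
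$$b_0-\tfrac14,\qquad b_{i+1}-b_i^2\quad(0\le i<k),\qquad \pm\pi_j-b_k .$$
Take $\kappa=k+2$, so that $\gamma=\beta_k^4\le\beta_k/8$.

Given a solution of the system, put $b_i=2\beta_{i+2}$. The displayed polynomials take the values $-1/8$, $-2\beta_{i+3}$ and $-2\gamma$, all at most $-\gamma$.

Conversely, suppose they are all at most $\gamma$. Then $b_0\le\frac34\beta_0$, and inductively $b_{i+1}\le\frac9{16}\beta_{i+1}+\gamma\le\frac34\beta_{i+1}$. Thus $|\pi_j|\le\frac78\beta_k$ for all $j$, and the system is solvable. ∎

## 4 The exact problem on a segment

The reduction has three phases. We first describe the inequalities that trips can impose on the stations. We then use them to evaluate quadratic forms up to a cubic error. Finally we force a scale at which this error is harmless.

### 4.1 Decomposing the travel time

For rational $\lambda,h>0$ put $r=1/(1+\lambda)$ and
$$e_\lambda(x)=2\alpha\bigl(\sqrt{r^2+x}-r\bigr)-\alpha x,\qquad \omega_h(x)=\sqrt{h^2+x^2}-h .$$
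If a station has a gap $r^2$ on its left and a long gap on its right, moving it by a small amount $x$ changes the time of every ride through it by $e_\lambda(x)$. The walk to it from a point at height $h$ above its initial position changes by $\omega_h(x)$.

**Definition 5.** A *layout* consists of variables $x_1,\dots,x_p$ and a list of inequalities. Each variable is either *free* or *close*. A close variable has a parameter $\lambda_i$, and we put $r_i=1/(1+\lambda_i)$ and $e_i=e_{\lambda_i}$. For a free variable we put $e_i=0$. Each inequality has the form

$$u+\sum_{k<i<l}e_i(x_i)+v\le c,\tag{5}$$

where $k<l$ belong to $\{\frac12,1,\frac32,\dots,p+\frac12\}$, the sum is over integers $i$, and $c\in[-1,1]$ is rational. The terms $u$ and $v$ are chosen from the following table. In particular, $l$ is never the index of a close variable. The offsets are used in the next proof.

| Index $k$ | Term $u$ | Offset | Index $l$ | Term $v$ | Offset |
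|---|---|---|---|---|---|
| not an integer | $0$ | $(0,0)$ | not an integer | $0$ | $(0,0)$ |
| free | $(1-\alpha)x_k$ | $(-1,0)$ | free | $(1+\alpha)x_l$ | $(-1,0)$ |
| free | $-(1+\alpha)x_k$ | $(1,0)$ | free | $-(1-\alpha)x_l$ | $(1,0)$ |
| close | $\omega_h(x_k)-\alpha x_k$ | $(0,h)$ | free | $\omega_h(x_l)+\alpha x_l$ | $(0,h)$ |

**Proposition 6.** *Consider a layout in which all heights $h$ are at most $R$, with $R\ge1$. Let $\rho\in(0,1)$ be rational and smaller than all $r_i^2$ and $1-r_i^2$, and put $\rho'=(1-\alpha)\rho/2$. For every integer $G$ above a bound depending only on $\alpha,\delta,R$, one can construct in polynomial time an instance of (3), with all edges of length $G$ and all demand within distance $R$ of $\mathcal N$, such that:*

1. *if at most $p$ new stations cover all trips, the layout has a solution in $[-\rho,\rho]^p$;*
2. *if the layout has a solution in $[-\rho',\rho']^p$, then $p$ new stations in distinct edges cover all trips.*

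*Proof.* Let $L=(2p+1)G$ and $V=\{0,G,2G,\dots,L\}$. Define sites $P_{i+1/2}=2iG$ for $0\le i\le p$, and
$$P_i=(2i-1)G+G/2\quad(x_i\text{ free}),\qquad P_i=(2i-1)G+r_i^2\quad(x_i\text{ close}).$$

*Confining the stations.* Let $A,B\in\mathcal N$ be at distance $g\ge G/3$, and consider a journey between them with total walk $W$. The ride has length at least $g-W$. If its length is at least $1$, it takes at least $\tau(g)-\alpha W$ by (1) and (2). Otherwise $W>g-1$. So the journey takes at least

$$\min\{\tau(g)+(1-\alpha)W,\ g-1\},\tag{6}$$

and $g-1>\tau(g)+1$ for large $G$.

For $1\le i\le p$ create a trip from $P_i$ to $P_{i+1/2}$ with level $\tau(P_{i+1/2}-P_i)+(1-\alpha)\rho$. By (6), covering it requires a station within distance $\rho$ of $P_i$. These $p$ windows are disjoint and do not meet $V$. Hence the new stations must be exactly $X_i=P_i+x_i$ with $|x_i|\le\rho$. Conversely, such stations cover these trips when all $|x_i|\le\rho'$, because $|x_i|-\alpha x_i\le2\rho'$. For nonintegral $k$ put $X_k=P_k$.

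*Imposing the inequalities.* For each inequality (5) create a trip whose origin $A$ is $P_k$ plus the offset of $u$, and whose destination $B$ is $P_l$ plus the offset of $v$. Let $d_0$ be its travel time via $X_k,X_l$ when all $x_i=0$. This number is rational. Give the trip the level $d_0+c$.

The gap immediately to the left of a close station has length in $(0,1)$. All other gaps have length at least $G/3$, and we call them long. The ride from $X_k$ to $X_l$ starts and ends with a long gap. Therefore the travel time via $X_k,X_l$ equals $d_0$ plus the left side of (5).

It remains to show that no other pair of stations is better. No two short gaps are adjacent. So a stretch $[X,Y]$ between stations that contains a long gap has at most $9(Y-X)/G$ gaps. By (2), for large $G$ it satisfies

$$T(Y)-T(X)\le\tfrac{1+\alpha}2(Y-X).\tag{7}$$

The travel time via any $X,Y$ is at least
$$\bigl(\|A-X\|-T(X)\bigr)+\bigl(\|B-Y\|+T(Y)\bigr),$$
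with equality for $X_k,X_l$. The station $X_k$ is the nearest one to $A$, so no $X<X_k$ improves the first bracket. For $X>X_k$, inequality (7) and $\|A-X_k\|\le R+1$ show that the first bracket increases by at least
$$\tfrac{1-\alpha}2(X-X_k)-2(R+1),$$
which is positive for large $G$. Symmetrically, $X_l$ minimizes the second bracket. Thus the trip is covered if and only if (5) holds.

Finally, the level is admissible. For large $G$, (7) gives
$$0\le d_0+c\le2R+1+\tfrac{1+\alpha}2(P_l-P_k)<P_l-P_k-2R\le\|A-B\|.\qquad∎$$

### 4.2 Computing with the accumulated delay

**Definition 7.** An *instruction* is a tuple $(\lambda,\mu,s,y)$, where $\lambda>0$ and $\mu\ge-1/4$ are rational, $s\in\{1+\alpha,-(1-\alpha)\}$, and $y$ is a free variable. A *program* is a finite sequence of instructions.

With an instruction we associate the rational height $h$ defined by
$$\frac{\lambda}{2\alpha^2h}=\mu+\frac{(1+\lambda)^3}{4\alpha}.$$
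The right side is positive because $\alpha<1$. Put $\psi(x)=\alpha x-\omega_h(x)$. Near $0$ both $\psi$ and $e_\lambda$ are analytic and strictly increasing, and
$$\psi^{-1}(w)=\frac w\alpha+\frac{w^2}{2h\alpha^3}+O(|w|^3),\qquad e_\lambda(x)=\alpha\lambda x-\frac{\alpha(1+\lambda)^3}4x^2+O(|x|^3).$$
Consequently

$$\varphi(w):=e_\lambda\bigl(\psi^{-1}(w)\bigr)=\lambda w+\mu w^2+O(|w|^3).\tag{8}$$

The convex walking time and the concave running time together allow $\mu$ to have either sign.

A program $(\lambda_k,\mu_k,s_k,y_{(k)})$, $1\le k\le K$, is placed in a layout as follows. From left to right we put close variables $\xi_K,\dots,\xi_1$, where $\xi_k$ has parameter $\lambda_k$, and immediately afterwards the free variables. Let $\widehat D_k=\sum_{i\le k}e_{\lambda_i}(\xi_i)$. For each $k$ we impose

$$\psi_k(\xi_k)\ge\widehat D_{k-1}+s_ky_{(k)}.\tag{9}$$

This is an inequality (5) between $\xi_k$ and $y_{(k)}$.

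For given small values of the free variables, the *tight solution* is the one with equality in all of (9). Its accumulated delays $D_k$ satisfy

$$D_0=0,\qquad D_k=D_{k-1}+\varphi_k\bigl(D_{k-1}+s_ky_{(k)}\bigr).\tag{10}$$

By (8), the linear part $\ell_k$ and the quadratic part $f_k$ of $D_k$, as a function of the free variables, start at $\ell_0=f_0=0$ and obey

$$\ell_k=(1+\lambda_k)\ell_{k-1}+\lambda_ks_ky_{(k)},\qquad f_k=(1+\lambda_k)f_{k-1}+\mu_k\bigl(\ell_{k-1}+s_ky_{(k)}\bigr)^2.\tag{11}$$

**Lemma 8.** *For every rational quadratic form $Q$ there are a rational $\theta\in(0,1]$ and a program such that $(\ell_k,f_k)=(0,\theta Q)$ at some step, and $(\ell_k,f_k)=(0,0)$ at the last step.*

*Proof.* The linear parts do not depend on the $\mu_k$, which we choose last. Fix a small rational $\lambda>0$. For variables $y,y'$ of $Q$, possibly equal, start from $\ell=0$ and execute $(\lambda,\cdot,1+\alpha,y)$ and then $(\lambda,\cdot,1+\alpha,y')$. In the second instruction, the form that is squared in (11) is $(1+\alpha)(\lambda y+y')$. Afterwards $\ell$ has at most two nonzero coefficients, which are positive and $O(\lambda)$.

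A coefficient $c\in(0,1-\alpha)$ of a variable $z$ is cancelled by the instruction
$$\Bigl(\frac c{1-\alpha-c},\ \cdot\ ,\ -(1-\alpha),\ z\Bigr).$$
In our case this multiplies the other coefficient by $1+O(\lambda)$. Hence, for small $\lambda$, at most two further instructions restore $\ell=0$.

Let $\Pi$ be the concatenation of these short programs over all pairs $y,y'$, and let $\boldsymbol\mu$ be the vector of its undetermined parameters. By (11), $\Pi$ acts as
$$(0,f)\longmapsto\bigl(0,\ c_\Pi f+\mathcal L(\boldsymbol\mu)\bigr),$$
where $c_\Pi>0$ is rational and $\mathcal L$ is a rational linear map. The image of $\mathcal L$ contains every $(\lambda y+y')^2$. It therefore contains every $y^2$ and every $yy'$, and so $\mathcal L(\boldsymbol\mu^*)=Q$ for some rational $\boldsymbol\mu^*$.

Run $\Pi$ with $\theta\boldsymbol\mu^*$, reaching $(0,\theta Q)$. Then run it with $-c_\Pi\theta\boldsymbol\mu^*$, reaching $(0,0)$. For small $\theta$ all these parameters are at least $-1/4$. ∎

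Fix one such *basic program* for each form in the list of Lemma 4. Together with one more instruction, given in Section 4.3, they involve finitely many pairs $(\lambda,h)$. Fix $\rho$ as in Proposition 6, and so small that all the corresponding functions $\psi$ and $e_\lambda$ are strictly increasing on $[-\rho,\rho]$. These choices depend only on $\alpha$.

**Lemma 9.** *There is a constant $C\ge2$ with the following property. Consider a concatenation of basic programs, with renamed variables and $K$ instructions in total. Give the free variables values in $[-t,t]$, where $0<t\le C^{-K}$. Then:*

1. *the tight solution exists, has all $|\xi_k|\le\rho'$, and satisfies $|D_k-\ell_k-f_k|\le C^kt^3$;*
2. *every solution of (9) with all $|\xi_k|\le\rho$ satisfies $\widehat D_k\ge D_k$ for all $k$.*

*Proof.* Each basic program ends at $(0,0)$, so up to renaming only finitely many pairs $(\ell_k,f_k)$ occur. The implied constants below are therefore independent of $K$ and $C$.

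Put $E_k=D_k-\ell_k-f_k$, and suppose that $|E_{k-1}|\le C^{k-1}t^3\le t^2$. Then $w=D_{k-1}+s_ky_{(k)}$ is $O(t)$ and differs from $\ell_{k-1}+s_ky_{(k)}$ by $O(t^2)$. For large $C$, the value $\xi_k=\psi_k^{-1}(w)$ exists in $[-\rho',\rho']$. By (8), (10) and (11),
$$E_k=(1+\lambda_k)E_{k-1}+O(t^3).$$
For large $C$ this proves part 1 by induction.

For part 2, suppose that $\widehat D_{k-1}\ge D_{k-1}$. Then (9) and the monotonicity of $\psi_k$ show that $\xi_k$ is at least its tight value. Since $e_{\lambda_k}$ is increasing, $\widehat D_k\ge D_k$. ∎

### 4.3 Forcing a small scale

A *link from $z$ to $z'$* consists of three consecutive variables $z',\xi,z$, in this order, of which only $\xi$ is close. The variable $\xi$ realizes the single instruction
$$\bigl(\alpha/(1-\alpha),\ -1/4,\ -(1-\alpha),\ z\bigr).$$
With $e=e_{\alpha/(1-\alpha)}$ and $\sigma=(1-\alpha)^2/4$, we add two inequalities of the form (5):

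$$\begin{aligned}(1-\alpha)z'+e(\xi)+\omega_{1/\sigma}(z)+\alpha z&\le0,\\ -(1+\alpha)z'+e(\xi)+\omega_{1/(3\sigma)}(z)+\alpha z&\le0.\end{aligned}\tag{12}$$

**Lemma 10.** *There is a rational constant $\zeta\in(0,\rho']$ such that, whenever $0<z\le\zeta$, the link has a solution with $|z'|,|\xi|\le\rho'$, and every solution with $|\xi|\le\rho$ satisfies $0<z'\le z^2$.*

*Proof.* By (8), the tight value of $e(\xi)$ is $D=-\alpha z-\sigma z^2+O(z^3)$. By monotonicity, every solution with $|\xi|\le\rho$ has $e(\xi)\ge D$. With $D$ in place of $e(\xi)$, the inequalities (12) read
$$\frac{\sigma z^2/2+O(z^3)}{1+\alpha}\le z'\le\frac{\sigma z^2/2+O(z^3)}{1-\alpha}.$$
These bounds are thus necessary, and they are sufficient when $\xi$ is tight. For small $z>0$ they imply $0<z'\le z^2$, and they hold for $z'=\sigma z^2/2$. ∎

### 4.4 Complexity of the problem

**Theorem 11.** *Fix rationals $\alpha\in(0,1)$ and $\delta\ge0$. Deciding whether the optimum of (3) reaches a given value is $\exists\mathbb R$-complete. It is already $\exists\mathbb R$-hard to decide whether all trips can be covered, in each of the following cases:*

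1. *the $(q,G)$-corridor problem, for every fixed $q\ge1$ and every fixed $G$ that is large enough in terms of $\alpha,\delta,q$;*
2. *problem (3) with no existing stations.*

*Proof.* Unused stations can be deleted, so at most $2N$ new stations are needed. Their positions and the square roots occurring in Definition 1 form a real witness. Lemma 3(2) gives membership in $\exists\mathbb R$.

For hardness, take the forms $Q_1,\dots,Q_M$ of Lemma 4 and concatenate their basic programs. This gives $K=O(M)$ instructions and steps $k_j$ with $(\ell_{k_j},f_{k_j})=(0,\theta_jQ_j)$. Choose a polynomially bounded integer $m$ such that

$$C^K2^{-2^m}<\gamma\min_j\theta_j .\tag{13}$$

Arrange the variables from left to right as
$$\xi_K,\dots,\xi_1,\quad y_n,\dots,y_1,\quad y_0=z_m,\ \xi'_m,\ z_{m-1},\ \dots,\ z_1,\ \xi'_1,\ z_0,$$
and impose:

- **(a)** $z_0=\zeta$, and a link $z_i,\xi'_i,z_{i-1}$ for $1\le i\le m$;
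- **(b)** $0\le y_i\le y_0$ for $1\le i\le n$;
- **(c)** the inequalities (9) of the program;
- **(d)** $\widehat D_{k_j}\le0$ for $1\le j\le M$.

All of these have the form (5). A constant bound on a free variable uses its index and the next half-integer. The inequality $y_i\le y_0$ is $(1-\alpha)y_i-(1-\alpha)y_0\le0$, as only free variables lie in between. Each inequality in (d) uses two half-integers.

Suppose that (a) and (b) hold with all variables in $[-\rho,\rho]$. Since $\zeta\le1/2$, Lemma 10 gives $0<t\le2^{-2^m}$ for $t=y_0$. By (b), $(y_1,\dots,y_n)=ta$ with $a\in[0,1]^n$. Lemma 9 and (13) yield

$$\bigl|D_{k_j}-\theta_jt^2Q_j(1,a)\bigr|\le C^Kt^3<\theta_j\gamma t^2 .\tag{14}$$

If the ETR-INV system is unsolvable, then $Q_j(1,a)>\gamma$ for some $j$. By (c), Lemma 9(2) and (14), we get $\widehat D_{k_j}\ge D_{k_j}>0$, which violates (d). So the layout has no solution with all variables in $[-\rho,\rho]$.

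If the system is solvable, satisfy (a) using Lemma 10. Put $(y_1,\dots,y_n)=y_0a$ with $a$ from Lemma 4(1), and take the tight solution of (c). By (14), condition (d) holds. All variables lie in $[-\rho',\rho']$.

Proposition 6 now completes the reduction. The heights come from a fixed finite set, so $R$ is a constant and (4) holds for large $G$. This proves case 1.

For case 2, remove the $2p+2$ existing stations and raise the budget to $3p+2$. Add trips from $2iG$ to $(2i+1)G$, for $0\le i\le p$, with level $\tau(G)$. By (6), they force a station at each removed point. They are covered in the solution above, since these edges contain no new station. ∎

All numbers in these instances are $O(p)$ and have bounded denominators. The hardness is therefore not caused by long input numbers.

**Corollary 12.**

1. *Unless $\mathrm{NP}=\exists\mathbb R$, there is no encoding of candidate solutions of (3) by strings of polynomial length such that every instance has an optimal candidate, and feasibility and objective value can be computed from the instance and the string in polynomial time.*
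2. *For every $m$ there is an instance with $O(m)$ trips and $p=2m+1$ in which every optimal solution has a station whose distance from a prescribed half-integer point is positive and at most $2^{-2^m}$.*

*Proof.* An encoding as in part 1 would put the problem in NP. For part 2, apply Proposition 6 to the layout consisting of (a) alone, and use Lemma 10. ∎

## 5 Solving the corridor problem approximately

In this section $\delta>0$, and $q,G$ are fixed. We may assume $p\le q|E|$. The auxiliary notation of Section 4 is no longer in force. The idea is to delete a small fraction of the stations of an optimal solution. This gives spare time to every trip that passes many new stations, so that only a rough estimate of its delay is needed.

### 5.1 Decomposing the problem

The *delay* $\Delta_S(e)$ of an edge is the riding time across $e$ minus $\tau(l_e)$. If $e$ contains $j$ new stations, then (2) and $l_e\ge1$ give

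$$j\delta\le\Delta_S(e)\le j(\alpha+\delta)\le\bar\delta:=q(\alpha+\delta).\tag{15}$$

For an interval $J$ of consecutive edges, let $\Delta_S(J)$ be the sum of their delays.

Orient each trip so that the abscissa of $A$ is at most that of $B$. Its *span* $I$ runs from the edge containing the point of $\mathcal N$ nearest to $A$ to the edge containing the point nearest to $B$. For this purpose all edges but the last are open on the right. Its *budget* $b$ is $d$ minus the travel time via the two ends of $I$ when $S=\emptyset$.

**Lemma 13.** *For feasible $S$, whether a trip is covered depends only on the new stations in its span $I$. It is covered if $\Delta_S(I)\le b$. If it is covered, then $\Delta_S(I)\le b+8G$.*

*Proof.* Suppose the trip is covered via $X,Y$. If $X\ge Y$, the walk alone is at least $\|(B-A)+(X-Y)\|\ge\|B-A\|>d$. Hence $X<Y$.

Let $[v,v']$ be the first edge of $I$. If $X<v$, replacing $X$ by $\min\{v,Y\}$ lengthens neither the walk nor the ride. By the preceding paragraph, this minimum is $v$.

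Suppose instead that $X>v'$ and $[v',X]$ contains exactly $j\ge1$ whole edges. Replacing $X$ by $v'$ saves at least $X-v'-R$ in walking, and adds at most $\alpha(X-v')+(j+1)(q+1)(\alpha+\delta)$ in riding. By (4) the total does not increase.

So we may assume that $X$ lies in $[v,v']$ or in the next edge. Symmetrically, we may assume that $Y$ lies in the last edge of $I$ or in the preceding one. Since $X<Y$, the ride lies within $I$, which proves the first claim.

The second claim follows from the definition of $b$. For the third, note that a ride across one edge takes at most $G$, by (2) and (4). Moving $X$ and $Y$ to the ends of $I$ therefore adds at most $2G$ of walking and $2G$ of riding at each end. ∎

Let $\mathrm{OPT}$ be the optimal value. For an integer $K\ge2$ put $\eta=\delta/(K\bar\delta)$.

**Lemma 14.** *There are a feasible set $S$ and a set $\mathcal C$ of trips covered by $S$, of weight at least $(1-2/K)\,\mathrm{OPT}$, such that every trip in $\mathcal C$ satisfies*

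$$(1+\eta)\Delta_S(I)\le b+8G+\delta.\tag{16}$$

*Proof.* Let $S^*$ be optimal, and number the edges it occupies from left to right. Obtain $S$ by emptying those in a uniformly random residue class modulo $K$. Each trip covered by $S^*$ keeps its two stations with probability at least $1-2/K$, and then remains covered. Let $\mathcal C$ consist of these trips, for the best residue class.

Suppose that the span of a trip in $\mathcal C$ has $j$ edges occupied by $S^*$. Then $j\ge\Delta_S(I)/\bar\delta$, and at least $j/K-1$ of these edges are emptied. By (15) and Lemma 13,
$$b+8G\ge\Delta_{S^*}(I)\ge\Delta_S(I)+\delta(j/K-1)\ge(1+\eta)\Delta_S(I)-\delta.\qquad∎$$

### 5.2 The algorithm

Given $\varepsilon\in(0,1)$, define the constants
$$K=\lceil4/\varepsilon\rceil,\qquad\Lambda=\lceil5/\eta\rceil,\qquad\Gamma=\Lambda^{2K},\qquad U_0=\Lambda\bar\delta+8G+\delta .$$
Below, $J$ ranges over the intervals of edges, including the empty one, and $j$ ranges over $0,\dots,p$.

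**Algorithm for the corridor problem.** For each $U=U_0\Lambda^{2i}$, with $0\le i<K$, do the following.

1. Put $W=U+\bar\delta$. Let $H\ge1$ be the least integer with $U\Gamma^{H-1}\ge|E|\bar\delta$.
2. Compute $F_0(J,j)$, the maximum weight of trips with span in $J$ that can be covered by at most $j$ new stations in $J$, with at most $q$ per edge and total delay at most $W$.
3. For $k=1,\dots,H$ compute
$$F_k(J,j)=\max\Bigl\{\sum_{s=1}^{\Gamma}F_{k-1}(J_s,j_s)+w_k(J_1,\dots,J_\Gamma)\Bigr\}.$$
The maximum is over all partitions of $J$ into consecutive, possibly empty, intervals $J_1,\dots,J_\Gamma$, and all $j_1+\dots+j_\Gamma=j$. The term $w_k$ is the weight of the trips whose span lies in $J$ and meets a number $\nu\ge2$ of parts with $\nu W\Gamma^{k-1}\le b$.
4. Trace back from $F_H(E,p)$ and take the union of the station sets found in Step 2.

Return the set obtained for the $U$ with the largest $F_H(E,p)$.

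**Theorem 15.** *Fix rationals $\alpha\in(0,1)$ and $\delta>0$, positive integers $q,G$, and $\varepsilon\in(0,1)$. On the $(q,G)$-corridor problem, the algorithm runs in polynomial time and returns a feasible set of algebraic points that covers weight at least $(1-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* *The counted trips are covered.* By induction, the set traced back from $F_k(J,j)$ has at most $j$ stations and delay at most $W\Gamma^k$. A trip counted in $w_k$ thus has delay at most $\nu W\Gamma^{k-1}\le b$ on its span, and is covered by Lemma 13. By the same lemma, trips counted in Step 2 remain covered in the union. No trip is counted twice, since it can be counted only at the lowest interval of the hierarchy that contains its span.

*Enough trips are counted.* Take $S$ and $\mathcal C$ from Lemma 14, and write $\Delta=\Delta_S(I)$ for a trip in $\mathcal C$. Call the trip *bad for $U$* if
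$$U\Gamma^k/\Lambda<\Delta\le U\Gamma^k\Lambda\quad\text{for some }k\ge0 .$$
These ranges are disjoint for different $U$. Fix a $U$ for which the bad trips carry at most a fraction $1/K$ of the weight of $\mathcal C$.

Let $\vartheta_e$ be the total delay under $S$ of the edges to the left of $e$. Choose $\sigma$ uniformly in $[0,U\Gamma^{H-1})$. Group the edges into *cells of level $k$* according to the value of $\lfloor(\vartheta_e+\sigma)/(U\Gamma^k)\rfloor$. There is one cell of level $H$. Each cell of level $k\ge1$ consists of at most $\Gamma$ cells of level $k-1$, and each cell of level $0$ has delay at most $U+\bar\delta=W$. So this hierarchy, with the stations of $S$, is admissible in Steps 2 and 3.

Consider a trip in $\mathcal C$ that is not bad, and let $k\ge0$ be least with $\Delta\le U\Gamma^k/\Lambda$. If $k\ge1$, then

$$\Delta>\Lambda U\Gamma^{k-1}.\tag{17}$$

Since $\Delta\le|E|\bar\delta$, we have $k\le H-1$ in all cases. The values $\vartheta_e$ on the span lie in an interval of length at most $\Delta$. Hence, with probability at least $1-1/\Lambda$, the span lies in a single cell of level $k$. Assume that it does.

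If $k=0$, the trip contributes to the value that $S$ achieves in Step 2 on this cell. If $k\ge1$, the span meets $\nu\le\Delta/(U\Gamma^{k-1})+2$ cells of level $k-1$. Each has delay at most $W\Gamma^{k-1}<\Delta$, so $\nu\ge2$. Using $W\le(1+1/\Lambda)U$ and (17),
$$\nu W\Gamma^{k-1}\le\Bigl(1+\frac1\Lambda\Bigr)\Bigl(1+\frac2\Lambda\Bigr)\Delta\le\Bigl(1+\frac4\Lambda\Bigr)\Delta\le(1+\eta)\Delta-\frac\Delta\Lambda\le b .$$
The last step follows from (16) and $\Delta/\Lambda>U\ge8G+\delta$. So the trip is counted in $w_k$.

Averaging over $\sigma$ and using $\Lambda\ge K$, we obtain
$$F_H(E,p)\ge(1-2/K)(1-1/K)^2\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

*Running time.* The tables have polynomial size and $\Gamma$ is constant. Each budget involves only two square roots, so it can be compared with a rational in polynomial time. Thus Step 3 is polynomial.

In Step 2 there are at most $W/\delta$ new stations, by (15), and this is a constant. Enumerate the edges containing them, and which of their adjacent gaps are shorter than $1$. Take as unknowns their positions and the square roots of these gaps. Every riding time is then a rational affine function of a constant number of unknowns.

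Coverage of a trip by a given pair of stations has the form $\sqrt{P_1}+\sqrt{P_2}\le P_3$, where $P_1,P_2$ are nonnegative polynomials of degree at most two and $P_3$ is affine. This is equivalent to
$$P_3\ge0,\qquad P_3^2\ge P_1+P_2,\qquad(P_3^2-P_1-P_2)^2\ge4P_1P_2 .$$
Feasibility and covered weight are therefore determined by the signs of polynomially many polynomials of degree at most four. Lemma 3(4) solves Step 2 in polynomial time. ∎

**Remark 16.** The scheme depends on stops costing time. Suppose that (1) is replaced by $\tau(g)=\alpha g$, as in [14]. Given a graph, place its vertices at the midpoints of distinct edges of a corridor. For adjacent vertices $A,B$ create a unit-weight trip with level $\alpha\|A-B\|$. Such a trip is covered exactly when both $A$ and $B$ are stations. The resulting problem is Densest $p$-Subgraph, which has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis [16].

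## 6 Conclusions and further research

With acceleration and an unrestricted number of stations, trip covering is $\exists\mathbb R$-complete on a single segment. The candidate-set approach, which survives acceleration when single points are covered, thus has no efficiently verifiable counterpart for trips unless $\mathrm{NP}=\exists\mathbb R$. On corridors with positive dwell time, the delay caused by stops also makes an approximation scheme possible.

Our hardness proof uses the curvature of both the running time and the Euclidean distance. It does not cover vehicles of constant speed or polyhedral access norms. The approximation scheme is of theoretical interest only, since the degree of its running time grows exponentially with $1/\varepsilon$ or faster. It would be useful to find a scheme whose degree is independent of $\varepsilon$, and to determine which of the corridor assumptions can be dropped.
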